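# Quantile Mixture Models: A Short Proof of Strong Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez and Orestes (2023) estimate the weights of a quantile mixture by matching L-moments over a convex set. Their main result couples this estimator with the minimizer of a Gaussian program. It assumes a nonstochastic basis, a tight Gaussian approximation to the quantile estimator, a rate for the weighting matrix, bounded scaled bias, and growth conditions on restricted eigenvalues. We prove this result, under the same hypotheses, by evaluating a single first-order condition at two points. The proof needs no localization argument and no auxiliary lemma on random minimizers.

In the same setting, the argument also gives an explicit rate. This rate is linear in the errors of the quantile approximation and of the weighting matrix, and it is attained in an example.

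**Keywords:** quantile mixtures; L-moments; strong approximation; restricted eigenvalues; basic inequality.

## 1 Introduction

Take a mixture of $p$ known quantile functions,

$$Q_\theta(u)=\sum_{j=1}^p\theta_jJ_j(u),\qquad u\in[0,1],\tag{1}$$

whose weights lie in a convex set, such as a ball or a simplex. Alvarez and Orestes (2023), henceforth AO, estimate $\theta$ by matching the L-moments (Hosking, 1990) of (1) to those of an estimated quantile function. Since $p$ may grow and the constraint may bind, they do not seek a limit distribution. They show instead that the rescaled estimator is close, with high probability, to the solution of a program with Gaussian data. This *strong approximation*, their Proposition 1, is the central result of their inferential theory. This paper gives a short proof of it.

The original proof runs through a general lemma on quadratic minimizers. A first-order condition gives quadratic growth of the Gaussian criterion. A convexity argument in the tradition of Pollard (1991), for which AO refer to Kato (2009, Theorem 2), then reduces the problem to a supremum over a random ball. That supremum is controlled by a union bound with three free parameters. Finally, the whole lemma is applied a second time to bound the norm of the Gaussian solution.

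We keep two ingredients of that proof: Bessel's inequality and the first-order condition of the Gaussian program. Evaluated at the origin, this condition bounds the Gaussian solution. Evaluated at the estimator, it removes the only term in an expansion of the sample criterion that need not be small. What remains bounds the squared error by a small multiple of the error. The bound holds wherever the estimator lies, so there is nothing to localize.

The underlying devices are classical, and we do not claim them. Comparing a criterion at two points is the "basic inequality" of least squares theory (van de Geer, 2000; Bickel et al., 2009), which Cattaneo et al. (2021) use for constrained synthetic controls. The closest deterministic results come from optimization. Daniel (1973) proves Lipschitz stability of positive definite quadratic programs, for which the usual argument adds the first-order conditions of both programs. Bonnans and Shapiro (2000, Proposition 4.32) compare criterion values under quadratic growth, for a perturbed solution known to lie in a given neighborhood. Here the Hessian may be singular, no neighborhood is given, and the first-order condition of the sample program is never used. Our contribution is to show that this one comparison proves AO's result in full.

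The shorter proof is also sharper. Let $r_n$ be the error rate of the Gaussian approximation and $s_n\to0$ that of the weighting matrix. If the relevant eigenvalues are bounded above and away from zero, AO's conditions only admit tolerances of larger order than $\sqrt{r_n\vee s_n}$. We obtain an error of order $r_n\vee s_n$ for the approximation that retains the bias.

A revision of AO (Alvarez and Orestes, 2026) develops inference that accounts for regularization and approximation biases. Our numbering and comparisons refer to the 2023 version; we have not examined the proofs in the revision. We do not reprove AO's distributional approximations, which require anticoncentration in addition to a coupling (see Example 2).

**Overview** Section 2 sets up the estimator. Section 3 states AO's result and the sharper rate, and Section 4 concludes. Appendix A.1 contains the entire proof of the main result, and Appendix A.2 proves the rate. Appendix B recovers AO's lemma on quadratic minimizers, which is not used elsewhere.

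## 2 The estimator

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_W^2=v'Wv$ for a symmetric positive semidefinite (psd) matrix $W$. The dimensions $p$ and $L$, and the vectors and matrices below, may depend on the sample size $n$. We often omit this index.

Fix an interval $I_n=[\underline p_n,\overline p_n]\subseteq[0,1]$, and let $\|\cdot\|_{L^2}$ be the norm of $L^2(I_n)$. Let $\boldsymbol J=(J_1,\dots,J_p)'$ be nonstochastic quantile functions in $L^2(I_n)$, and let $\boldsymbol P=(P_1,\dots,P_L)'$ be orthonormal in $L^2[0,1]$. Define

$$Tf=\int_{I_n}f(u)\boldsymbol P(u)\,du,\qquad A=\int_{I_n}\boldsymbol P(u)\boldsymbol J(u)'\,du,\qquad \rho_n=\lambda_{\max}\left(\int_{I_n}\boldsymbol J(u)\boldsymbol J(u)'\,du\right).$$

Extend $f$ by zero outside $I_n$, and note that $Ax=T(x'\boldsymbol J)$. Bessel's inequality then gives

$$\|Tf\|\le\|f\|_{L^2},\qquad\|Ax\|\le\sqrt{\rho_n}\,\|x\|.\tag{2}$$

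Let $\hat Q_n$ estimate a quantile function $Q$, let $\Theta_n\subseteq\mathbb R^p$ be convex, and let $W$ be a possibly random psd matrix. The estimator and its target are

$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta_n}\|T\hat Q_n-A\theta\|_W^2,\qquad\theta_{0,n}\in\operatorname*{argmin}_{\theta\in\Theta_n}\|Q-\theta'\boldsymbol J\|_{L^2}.\tag{3}$$

As in AO, minimizers are taken to exist and to be measurable. They need not be unique. We exclude the case in which $\Theta_n$ is a single point, where there is nothing to prove.

## 3 Inferential approximation

### 3.1 Strong approximation of mixture weights

The following two assumptions are those of AO.

**Assumption 1** (Gaussian coupling)**.** *There are zero-mean Gaussian processes $B_n$, on the same probability space as the data, with $\|\sqrt n(\hat Q_n-Q)-B_n\|_{L^2}=O_{\mathbb P}(r_n)$ and $\|B_n\|_{L^2}=O_{\mathbb P}(1)$.*

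**Assumption 2** (Weighting matrix)**.** *There are nonstochastic psd matrices $\Omega=\Omega_n$ with $\|\Omega\|=O(1)$ and $\|W-\Omega\|=O_{\mathbb P}(s_n)$.*

The scaled bias is $D_n=\sqrt n(Q-\theta_{0,n}'\boldsymbol J)$, with norm $d_n=\|D_n\|_{L^2}$. The set $\mathcal X_n=\sqrt n(\Theta_n-\theta_{0,n})$ is convex and contains the origin. Put

$$y=T\big(\sqrt n(\hat Q_n-Q)+D_n\big),\qquad z=T(B_n+D_n),\qquad\tilde z=TB_n.\tag{4}$$

The rescaled estimator $\hat x=\sqrt n(\hat\theta_n-\theta_{0,n})$ solves the first program below, and the other two define its approximations:

$$\hat x\in\operatorname*{argmin}_{x\in\mathcal X_n}\|y-Ax\|_W^2,\qquad x^*\in\operatorname*{argmin}_{x\in\mathcal X_n}\|z-Ax\|_\Omega^2,\qquad\tilde x\in\operatorname*{argmin}_{x\in\mathcal X_n}\|\tilde z-Ax\|_\Omega^2.\tag{5}$$

In AO's notation, $x^*=\sqrt n(\theta_n^*-\theta_{0,n})$ retains the bias, while the undersmoothed $\tilde x=\sqrt n(\tilde\theta_n^*-\theta_{0,n})$ drops it. The restricted eigenvalue at $w\in\mathcal X_n$ is

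$$\lambda_n(w):=\inf_{x\in\mathcal X_n\setminus\{w\}}\frac{\|A(x-w)\|_\Omega^2}{\|x-w\|^2}\le\rho_n\|\Omega\|,\tag{6}$$

where the inequality comes from (2). If $d_n$ is bounded, (2) and Assumption 1 also give

$$\|y-z\|=O_{\mathbb P}(r_n),\qquad\|z-\tilde z\|\le d_n,\qquad\|z\|+\|\tilde z\|=O_{\mathbb P}(1).\tag{7}$$

We can now state the main result. A positive number divided by zero is read as $+\infty$.

**Proposition 1** (AO, Proposition 1)**.** *Let Assumptions 1 and 2 hold, and let $d_n$ be bounded. Suppose that positive sequences $\delta_n$, $M_n$ and $c_n$ satisfy*

$$M_n\lambda_n(0)/\sqrt{\rho_n}\to\infty,\tag{8a}$$

$$\mathbb P[\lambda_n(x^*)\le c_n]\to0,\tag{8b}$$

$$\frac{c_n\delta_n^2}{(\delta_n+M_n)\sqrt{\rho_n}\,a_n}\to\infty,\tag{8c}$$

$$\frac{c_n\delta_n^2}{(\delta_n+M_n)^2\rho_ns_n}\to\infty,\tag{8d}$$

*with $a_n$ as specified below.*

1. *Smoothed case: if $a_n=r_n\vee s_n$, then $\mathbb P[\|\hat x-x^*\|\ge\delta_n]\to0$.*
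2. *Undersmoothed case: if $a_n=r_n\vee d_n\vee s_n$, then $\mathbb P[\|\hat x-\tilde x\|\ge\delta_n]\to0$.*

*Part 2 also holds if (8b) is imposed at $\tilde x$ instead of $x^*$.*

*Proof.* Given in Appendix A.1. □

**Remark 1** (The eigenvalue in the undersmoothed case)**.** AO state part 2 with the restricted eigenvalue at $x^*$, whereas their proof uses the one at $\tilde x$. These can differ, so we prove both versions.

### 3.2 Explicit rates

The same inequalities yield a rate in which $\delta_n$ and $M_n$ do not appear.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $d_n$ be bounded. Suppose that $c_n>0$ satisfies (8b) and $\rho_ns_n/c_n\to0$. With $\bar c_n=c_n\vee\lambda_n(0)$,*

$$\|\hat x-x^*\|=O_{\mathbb P}\left(\frac{r_n}{\sqrt{c_n}}+\frac{\rho_ns_n}{c_n\sqrt{\bar c_n}}\right).\tag{9}$$

*The same rate holds for $\|\hat x-\tilde x\|$, with $r_n\vee d_n$ in place of $r_n$.*

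*Proof.* Given in Appendix A.2. □

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $d_n$ bounded and $\rho_ns_n\to0$. Suppose that $\lambda_{\min}(A'\Omega A)>C(\rho_ns_n)^\gamma>0$ for constants $C>0$ and $\gamma\in[0,1)$, where $0^0=1$. Then, for any convex $\Theta_n$,*

$$\|\hat x-x^*\|=O_{\mathbb P}\left((\rho_ns_n)^{-\gamma/2}r_n+(\rho_ns_n)^{1-3\gamma/2}\right).\tag{10}$$

*The same rate holds for $\|\hat x-\tilde x\|$, with $r_n\vee d_n$ in place of $r_n$.*

*Proof.* Every restricted eigenvalue is at least $\lambda_{\min}(A'\Omega A)$. Apply Proposition 2 with $c_n=C(\rho_ns_n)^\gamma$, and use $\bar c_n\ge c_n$. □

**Remark 2** (Ridge regularization)**.** For Euclidean balls, the first part of AO's Proposition 3 states the rate $(\rho_ns_n)^{-\gamma}\sqrt{\rho_n}\,r_n\vee(\rho_ns_n)^{1-2\gamma}$. Under the hypotheses of Corollary 1, this follows from (10). Indeed, $\rho_ns_n\to0$, and (6) gives $(\rho_ns_n)^{\gamma/2}=O(\sqrt{\rho_n})$.

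In the next two examples, $I_n=[0,1]$, $L=2$, $P_1=1$, $P_2(u)=\sqrt3(2u-1)$, and $\xi$ is standard normal.

**Example 1** (The rate is attained)**.** Choose $\ell_n\in(0,1/2]$ and nonnegative $r_n$, $s_n$ with $s_n=o(\ell_n)$. Let $p=1$, $\Theta_n=\mathbb R$ and $J_1=\sqrt{\ell_n}P_1+\sqrt{1-\ell_n}P_2$. Set

$$Q=0,\quad B_n=\xi,\quad\hat Q_n=(1-r_n)\xi/\sqrt n,\quad\Omega=\operatorname{diag}(1,0),\quad W=\operatorname{diag}(1,s_n).$$

Then $\rho_n=1$, $d_n=0$ and $\lambda_n(\cdot)=\ell_n$, so Proposition 2 applies with $c_n=\ell_n/2$. Solving the two scalar programs gives

$$x^*-\hat x=\frac{\xi}{\sqrt{\ell_n}}\cdot\frac{r_n\ell_n+s_n(1-\ell_n)}{\ell_n+s_n(1-\ell_n)}.$$

The coefficient of $\xi$ has exact order $r_n\ell_n^{-1/2}+s_n\ell_n^{-3/2}$, which matches both terms of (9).

**Example 2** (From couplings to distributions)**.** Let $p=2$, $\boldsymbol J=\boldsymbol P$ and $W=\Omega=\mathbb I_2$, and let $\Theta_n$ be the closed unit ball. With $b=(1,1)'/\sqrt2$ and $\xi_n=\xi\vee(-\sqrt n)$, set

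$$Q=b'\boldsymbol J,\qquad B_n=\xi Q,\qquad\hat Q_n=(1+\xi_n/\sqrt n)Q+n^{-3/2}.$$

Then $A=\mathbb I_2$, $\theta_{0,n}=b$ and $d_n=0$. Corollary 1 applies with $\gamma=0$ and $r_n=s_n=1/n$.

Here $x^*$ and $\hat x$ are the Euclidean projections of $z=\xi b$ and $y=\xi_nb+(1/n,0)'$ onto $\mathcal X_n$. A point projects to the origin exactly when it is a nonnegative multiple of $b$. Hence $\mathbb P[x^*=0]=1/2$ and $\mathbb P[\hat x=0]=0$, so the two laws differ by $1/2$ on the hyperrectangle $\{0\}$. Yet each coordinate of the unconstrained approximation $z$ has variance $1/2$. The distributional part of AO's Proposition 3 therefore needs a further hypothesis, if its variance condition is read coordinatewise as in their Corollary 1.

## 4 Conclusion

We have derived the strong approximation of Alvarez and Orestes (2023), under its original hypotheses, from Bessel's inequality, one first-order condition and one comparison of criterion values. The same steps give the rate (9), which is attained. Passing from this coupling to a distributional approximation is a separate problem when constraints bind, as Example 2 shows.

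## References

Alvarez, L. A. F. and V. M. Orestes (2023). Quantile mixture models: Estimation and inference. Working paper, July 2023.

Alvarez, L. A. F. and V. M. Orestes (2026). Quantile mixture models: Theory and applications. arXiv:2612.35512.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics 37*(4), 1705–1732.

Bonnans, J. F. and A. Shapiro (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Cattaneo, M. D., Y. Feng, and R. Titiunik (2021). Prediction intervals for synthetic control methods. *Journal of the American Statistical Association 116*(536), 1865–1880.

Daniel, J. W. (1973). Stability of the solution of definite quadratic programs. *Mathematical Programming 5*, 41–53.

Hosking, J. R. M. (1990). L-moments: Analysis and estimation of distributions using linear combinations of order statistics. *Journal of the Royal Statistical Society, Series B 52*(1), 105–124.

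Kato, K. (2009). Asymptotics for argmin processes: Convexity arguments. *Journal of Multivariate Analysis 100*(8), 1816–1829.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory 7*(2), 186–199.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

# Appendices

## A Proofs of the results in Section 3

### A.1 Proof of Proposition 1

Let $e=z-Ax^*$. For $x\in\mathcal X_n$, convexity of $\mathcal X_n$ implies that $t\mapsto\|e-tA(x-x^*)\|_\Omega^2$ is minimized over $[0,1]$ at $t=0$. Therefore

$$e'\Omega A(x-x^*)\le0\qquad\text{for all }x\in\mathcal X_n.\tag{11}$$

*At the origin.* Taking $x=0$ in (11) gives the middle inequality in

$$\lambda_n(0)\|x^*\|^2\le\|Ax^*\|_\Omega^2\le z'\Omega Ax^*\le\sqrt{\rho_n}\,\|\Omega z\|\,\|x^*\|.\tag{12}$$

By (7) and (8a), $\|x^*\|=O_{\mathbb P}(M_n)$. Hence $\|e\|=O_{\mathbb P}(1+\sqrt{\rho_n}M_n)$.

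*At the estimator.* Let $v=A(\hat x-x^*)$. Expand $\|y-A\hat x\|_W^2\le\|y-Ax^*\|_W^2$, and discard the term $2v'\Omega e$, which is nonpositive by (11):

$$\|v\|_W^2\le2v'W(y-Ax^*)\le2v'\big[W(y-z)+(W-\Omega)e\big].\tag{13}$$

Condition (8d) implies $\rho_ns_n/c_n\to0$. Together with (8b), this shows that the event

$$E_n=\{2\rho_n\|W-\Omega\|\le c_n<\lambda_n(x^*)\}$$

has probability tending to one. On $E_n$, (2) and (6) give

$$\|v\|_W^2\ge\big(\lambda_n(x^*)-\rho_n\|W-\Omega\|\big)\|\hat x-x^*\|^2\ge\frac{c_n}{2}\|\hat x-x^*\|^2,\qquad\|W\|\le2\|\Omega\|.\tag{14}$$

Insert (14) and $\|v\|\le\sqrt{\rho_n}\|\hat x-x^*\|$ into (13). On $E_n$, we obtain

$$\|\hat x-x^*\|\le\frac{4\sqrt{\rho_n}}{c_n}\Big(2\|\Omega\|\,\|y-z\|+\|W-\Omega\|\,\|e\|\Big).\tag{15}$$

Consequently,

$$\|\hat x-x^*\|=O_{\mathbb P}\left(\frac{\sqrt{\rho_n}(r_n\vee s_n)}{c_n}+\frac{\rho_ns_nM_n}{c_n}\right).$$

By (8c) and (8d), the two terms are $o\big(\delta_n^2/(\delta_n+M_n)\big)$ and $o\big(\delta_n^2M_n/(\delta_n+M_n)^2\big)$. Both are $o(\delta_n)$. Thus $\|\hat x-x^*\|=o_{\mathbb P}(\delta_n)$, which proves part 1.

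*Undersmoothed case.* Inequalities (13)–(15) hold equally with $(\tilde x,\tilde z,\Omega)$ in place of $(\hat x,y,W)$. On $E_n$, they give $\|\tilde x-x^*\|\le8\|\Omega\|\sqrt{\rho_n}\,d_n/c_n$, which is $o(\delta_n)$ by (8c). Part 2 follows by the triangle inequality.

If (8b) is imposed at $\tilde x$, repeat the proof of part 1 with $(\tilde x,\tilde z)$ in place of $(x^*,z)$. The only change is that $\|y-\tilde z\|=O_{\mathbb P}(r_n\vee d_n)$. □

### A.2 Proof of Proposition 2

We again have $\mathbb P[E_n]\to1$. We work on $E_n$, where (11)–(14) hold.

Both $0$ and $x^*$ belong to $\mathcal X_n$, so either restricted eigenvalue may be used on the left of (12). Applying Cauchy–Schwarz for $\Omega$ to the middle inequality of (12) then gives

$$\sqrt{\bar c_n}\,\|x^*\|\le\|Ax^*\|_\Omega\le\|z\|_\Omega.$$

Since $\bar c_n\le\rho_n\|\Omega\|$ by (6), it follows that

$$\|e\|\le\|z\|+\sqrt{\rho_n}\|x^*\|\le2\sqrt{\rho_n\|\Omega\|/\bar c_n}\;\|z\|.$$

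By (2) and (14), $\|v\|\le\sqrt{2\rho_n/c_n}\,\|v\|_W$. Using this and Cauchy–Schwarz for $W$ in (13), we find

$$\|v\|_W\le2\|y-z\|_W+2\sqrt{2\rho_n/c_n}\,\|W-\Omega\|\,\|e\|.$$

Combining the last two displays with (14) yields

$$\|\hat x-x^*\|\le4\sqrt{\|\Omega\|}\left(\frac{\|y-z\|}{\sqrt{c_n}}+\frac{2\rho_n\|W-\Omega\|\,\|z\|}{c_n\sqrt{\bar c_n}}\right).$$

With (7) and Assumption 2, this proves (9). Replacing $(\hat x,y,W)$ by $(\tilde x,\tilde z,\Omega)$ gives $\|\tilde x-x^*\|\le4d_n\sqrt{\|\Omega\|/c_n}$, and the triangle inequality proves the second claim. □

## B The lemma on quadratic minimizers

The comparison in (13) also recovers AO's general lemma, with its original constants.

**Lemma 1** (AO, Lemma 2)**.** *Let $\mathcal X\subseteq\mathbb R^d$ be convex, let $S$ and $Z$ be random vectors, and let $G$ and $H$ be random symmetric matrices. Suppose that $\psi$ minimizes $-x'S+\frac12x'Gx$ and $\psi^*$ minimizes $-x'Z+\frac12x'Hx$ over $\mathcal X$. Put*

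$$\lambda=\inf_{x\in\mathcal X\setminus\{\psi^*\}}\frac{(x-\psi^*)'H(x-\psi^*)}{\|x-\psi^*\|^2}.$$

*Then, for all $\delta,c,M>0$ and $\kappa\in(0,1)$,*

$$\begin{aligned}\mathbb P[\|\psi-\psi^*\|>\delta]\le{}&\mathbb P\left[\|S-Z\|\ge\frac{\kappa c\delta^2}{2(\delta+M)}\right]+\mathbb P\left[\|G-H\|\ge\frac{(1-\kappa)c\delta^2}{2(\delta+M)^2}\right]\\&+\mathbb P[\|\psi^*\|\ge M]+\mathbb P[\lambda\le c].\end{aligned}$$

*Proof.* Let $h=\psi-\psi^*$. Comparing the first criterion at $\psi$ and $\psi^*$ gives $h'Gh\le2h'(S-G\psi^*)$. The first-order condition at $\psi^*$ gives $h'(Z-H\psi^*)\le0$. Hence, when $h\ne0$,

$$(\lambda-\|G-H\|)\,\|h\|\le2\|S-Z\|+2\|G-H\|\,\|\psi^*\|.$$

Suppose that $\|h\|>\delta$ and that none of the four events on the right of the claimed bound occurs. Then $\lambda-\|G-H\|>0$, and so

$$c\delta<2\|S-Z\|+(\delta+2M)\|G-H\|<\kappa c\delta+(1-\kappa)c\delta=c\delta,$$

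where we used $\delta(\delta+2M)\le(\delta+M)^2$. This is a contradiction, so $\{\|h\|>\delta\}$ is contained in the union of the four events. □
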